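# One bound can destroy the finite termination of the least-norm Broyden method for underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined systems; Bound constraints; Broyden update; Finite termination; Rate of convergence

**Abstract.** Without bounds, Broyden's method with least-norm steps solves a full-rank affine system of $m$ equations in at most $2m$ iterations if the initial matrix is close to the Jacobian. It is shown that one bound can prevent termination. Consider two affine equations in three unknowns whose solution line crosses the interior of a facet of the box at an angle $0<\psi<\arcsin\frac13$. For suitable initial data, arbitrarily close to the exact ones, the ratio of consecutive residual norms has exact order $k^{-p}$, where $p=1/(2-2\tan^{2/3}\psi)$. Every $p\in(\frac12,1)$ occurs. Among regular affine systems with a good initial matrix, no $p\le\frac12$ is possible and these dimensions are minimal. For a full-rank system that is not regular, the iterates can converge like $1/k$.

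## 1. Introduction

We study the speed of Broyden's method on the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, and $\Omega$ is a compact box with nonempty interior.

Echebest, Schuverdt and Vignau [4] introduced the derivative-free algorithm BCDF-QNB for (1). Its Step 3.1 looks for a direction $d_k$ with $B_kd_k+F(x_k)=0$, $x_k+d_k\in\Omega$ and $\|d_k\|\le\Delta$. The matrix $B_0$ comes from finite differences, and later matrices come from Broyden's update. With $f=\frac12\|F\|^2$, the unit step is accepted if

$$f(x_k+d_k)\le\max_{0\le j<M}f(x_{k-j})+\eta_k-\gamma\|d_k\|^2, \tag{2}$$

where $0<\gamma<1$ and the $\eta_k>0$ are summable. Those authors prove global convergence results and point to the Dennis–Moré characterization of superlinear convergence, but give no rate. We ask how fast a rate could be proved.

Step 3.1 leaves $d_k$ open, and the code in [4] computes it by an iterative projection algorithm. We always take the solution of least norm, which is the classical choice [12,14].

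Without bounds the method is very fast. For a nonsingular square affine system, Gay [5] proved that unit steps reach the solution in at most $2n$ iterations, provided that every $B_k$ is nonsingular; see also [11]. He deduced $2n$-step quadratic convergence for nonlinear systems. Gerber and Luk [6] treated rectangular linear systems. For $m<n$ and $B_0$ close to a full-rank Jacobian, least-norm steps stay in the row space of $B_0$, so Gay's theorem gives termination in $2m$ steps.

The local superlinear theory of [3] has been extended to underdetermined systems [14] and to generalized and constrained equations [1,2]. Estimates of the form $(C/\sqrt k)^k$ for square systems are due to Griewank [7] and Lin, Ye and Zhang [8]. These are upper bounds, and they leave open whether Gay's much faster behavior persists under bounds. For a different method, BFGS with exact line search, Liu, Li and Wen [9] obtain Q-order one by interpolating a nonquadratic function along a prescribed sequence. Our examples are affine, so that freedom is not available.

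Call an affine system *regular* if $0$ is an interior point of $F(\Omega)$; this is Robinson's constraint qualification. We prove the following.

- On regular affine systems with a good initial matrix, the residual ratios are square summable, and the method terminates if $m=1$ or $m=n$.
- For $m=2$, $n=3$ and every $p\in(\frac12,1)$, there is a regular system with one active bound and a run with $\|F(x_k)\|=k^{-pk}e^{O(k)}$. Its R-order is one. Such runs are also runs of BCDF-QNB on smooth, nearly affine systems.
- Without regularity, the iterates can converge sublinearly, although the Jacobian has full rank and the Dennis–Moré condition holds.

Section 2 states the iteration and proves the first item. Sections 3 and 4 contain the two examples, and Section 5 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $x^i$ the $i$th component of $x$.
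- $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $Q_k=\|F_{k+1}\|/\|F_k\|$.
- $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants.

We use Tychonoff's theorem [13] in this form: a continuous self-map of a nonempty compact convex subset of $\mathbb R^{\mathbb N}$, with the product topology, has a fixed point.

## 2. The least-norm Broyden iteration

**Algorithm 1.** Given $x_0\in\Omega$ and $B_0\in\mathbb R^{m\times n}$, set $k=0$.

- *Step 1.* If $F_k=0$, stop.
- *Step 2.* Let $s_k$ be the least-norm solution of $B_ks+F_k=0$, $x_k+s\in\Omega$.
- *Step 3.* Set $x_{k+1}=x_k+s_k$ and $B_{k+1}=B_k+F_{k+1}s_k^T/\|s_k\|^2$. Increase $k$ and return to Step 1.

Step 3 is Broyden's update, because $B_ks_k=-F_k$. If $F$ is affine with Jacobian $A$, then $E_k=B_k-A$ satisfies

$$F_{k+1}=-E_ks_k,\qquad E_{k+1}=E_k\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big). \tag{3}$$

The next proposition adapts the standard argument of [10,8]. It is the benchmark for our examples.

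**Proposition 1.** *Let $F$ be affine, and let $F(\Omega)$ contain the ball of radius $2\mu>0$ about $0$. Put $L_0=\operatorname{diam}\Omega/\mu$ and assume $L_0\|E_0\|_F\le1$. Then Algorithm 1 is well defined, reaches or converges to a solution, and*

$$\sum_kQ_k^2\le L_0^2\|E_0\|_F^2,\qquad \|F_k\|\le\Big(\frac{L_0\|E_0\|_F}{\sqrt k}\Big)^k\|F_0\|\quad(k\ge1).$$

**Proof.** By (3), $\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|F_{k+1}\|^2/\|s_k\|^2$. Hence the model $F_k+B_k(x-x_k)$ differs from $F$ by at most $\mu$ on $\Omega$. Comparing support functions shows that its image contains the ball of radius $\mu$.

Choose $x\in\Omega$ with model value $-\mu F_k/\|F_k\|$. Then $\frac{\|F_k\|}{\|F_k\|+\mu}(x-x_k)$ is admissible in Step 2, so $\|s_k\|\le L_0\|F_k\|$. This gives $Q_k^2\le L_0^2(\|E_k\|_F^2-\|E_{k+1}\|_F^2)$. Summation and the arithmetic–geometric mean inequality give both estimates, and $\sum\|s_k\|<\infty$. □

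**Proposition 2.** *Under the hypotheses of Proposition 1, Algorithm 1 terminates if $m=n$ or $m=1$.*

**Proof.** If $m=n$, then $A$ and all $B_k$ are nonsingular. The steps are therefore the unconstrained ones, and Gay's theorem applies.

Let $m=1$, write $B_k=b_k^T$, and suppose that the run is infinite, with limit $\bar x$. For some multiplier $\lambda_k$, the step minimizes $\frac12\|s\|^2-\lambda_k(F_k+b_k^Ts)$ over $\Omega-x_k$. Thus $s_k$ is the vector $\lambda_kb_k$ clipped to the box. It follows that $\lambda_kF_k<0$ and $|F_k|\le|\lambda_k|\|b_k\|^2$.

For large $k$, the preceding proof also gives $s\in\Omega-x_k$ with $F_k+b_k^Ts=-F_k$ and $\|s\|\le2L_0|F_k|$. Comparison with this $s$ yields $|\lambda_k|\le2L_0^2|F_k|$. Hence $|\lambda_k|\asymp|F_k|\asymp\|s_k\|$.

Step 3 now gives $|b_{k+1}^i-b_k^i|\le CQ_k|b_k^i|$. Since $Q_k\to0$, for large $k$ we have $|\lambda_{k+1}b_{k+1}^i|\le\frac13|\lambda_kb_k^i|$, and therefore

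$$\sum_{j>k}|s_j^i|\le\tfrac12|\lambda_kb_k^i|.$$

If $\bar x^i$ is strictly between its bounds, coordinate $i$ is eventually never clipped. Suppose that $\bar x^i$ is a lower bound. A late upward move would be unclipped, and the later steps could not undo it. So the coordinate is eventually nonincreasing, and once clipped it stays fixed. Upper bounds are treated in the same way.

Eventually, then, $s_k$ is $\lambda_kb_k$ restricted to a fixed set of indices. By Step 3, $s_{k+1}$ is parallel to $s_k$. Now (3) gives $F_{k+2}=0$, a contradiction. □

## 3. A regular system with one active bound

The smallest case left by Proposition 2 is $m=2$, $n=3$.

**Theorem 1.** *Let $F(x)=A(x-x^*)$, where $A\in\mathbb R^{2\times3}$ has rank two and $x^*$ lies in the relative interior of a facet of $\Omega$. Assume that the angle $\psi$ between $\ker A$ and this facet satisfies $0<\sin\psi<\frac13$. Put*

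$$p=\frac1{2(1-\tan^{2/3}\psi)}\in\big(\tfrac12,1\big).$$

*Every neighborhood of $(x^*,A)$ contains data $(x_0,B_0)$ for which Algorithm 1 does not terminate, $x_k\to x^*$, $B_k\to A$, and*

$$Q_k\asymp(k+1)^{-p}.$$

These systems are regular, since $A$ maps the directions of the facet onto $\mathbb R^2$. The run consists of cycles of three steps. The first step leaves the facet very slightly, the second returns to it, and the third stays in it.

### 3.1. Rescaled recurrences

The iteration commutes with isometries and with invertible linear transformations of the equations. We may therefore assume that $x^*=0$, that the active bound is $x^3\ge0$, and that

$$A=\begin{pmatrix}1&0&0\\0&1&\tau\end{pmatrix},\qquad\tau=\cot\psi .$$

We construct a run for the half-space $x^3\ge0$. After multiplication of all iterates by a small positive constant, it is a run for $\Omega$.

Put $t=\tau^{-2/3}\in(0,\frac12)$ and $\nu=1+t^3$. In $\mathbb R^2$ use the basis $e=(1,0)$, $z=(-1,1/\tau)$, for which

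$$e\cdot e=1,\qquad e\cdot z=-1,\qquad z\cdot z=\nu,\qquad A(1,he+wz)=(1,h).$$

Given small $\varepsilon,\rho>0$, define

$$\delta=\sqrt\rho,\qquad\phi=\varepsilon\delta,\qquad q=\delta\phi=\varepsilon\rho,\qquad\sigma=\varepsilon+\rho .$$

Note that $\phi^2=\varepsilon q$. We write

$$x_k=\zeta_k(1,\phi g_k),\quad g_k=h_ke+w_kz,\quad\zeta_{k+1}=\frac{qr_k}{1+qr_k}\zeta_k,\quad E_k=\begin{pmatrix}\delta c_k^T\\ qb_k^T\end{pmatrix}[-\phi\pi_{k-1},\,I], \tag{4}$$

with $b_k,c_k,\pi_{k-1}\in\mathbb R^2$. Then

$$s_k=-\frac{\zeta_k}{1+qr_k}(1,\phi\pi_k),\qquad\pi_k=g_k+qr_k(g_k-g_{k+1}). \tag{5}$$

By (3), the equation $B_ks_k=-F_k$ and the update are equivalent to

$$r_k=c_k\cdot(\pi_k-\pi_{k-1}),\qquad r_kh_{k+1}=b_k\cdot(\pi_k-\pi_{k-1}), \tag{6}$$

$$c_{k+1}=c_k-\frac{\phi^2r_k\pi_k}{1+\phi^2\|\pi_k\|^2},\qquad b_{k+1}=b_k-\frac{\phi^2r_kh_{k+1}\pi_k}{1+\phi^2\|\pi_k\|^2}. \tag{7}$$

Once $w_{k+1}$ is prescribed, (5) and (6) form a linear system for $(r_k,r_kh_{k+1})$ with matrix $I+O(q)$. The resulting recurrences involve $\phi$ only through $\phi^2=\varepsilon q$. They therefore also make sense when $\varepsilon$ or $q$ is zero.

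### 3.2. One cycle

A cycle is described by $V=(u,w,\kappa,\beta)$ and a number $h$, through

$$\begin{gathered}g_0=he,\quad\pi_{-1}=ue,\quad w_1=w,\quad w_2=w_3=0,\\ c_0\cdot e=b_0\cdot e=1,\quad c_0\cdot z=q\kappa,\quad b_0\cdot z=\beta .\end{gathered} \tag{8}$$

Abbreviate

$$\theta=1+\beta w,\qquad Y=1-\nu w,\qquad K=3-\kappa/\beta .$$

We work near the point

$$V^*=\Big(t,\ \frac1{1+t},\ 3(t^2-1),\ t^2-1\Big),$$

at which $\theta=t$, $Y=t(1-t)$ and $K=0$.

**Lemma 1.** *For $V$ near $V^*$ and small $\varepsilon,\rho>0$, there is a unique small $h=h(V,\varepsilon,\rho)$ for which $s_0\perp\ker B_0$. Take this $h$ and $\zeta_0<0$. Then $x_1,x_2,x_3$ are the iterates of Algorithm 1, $\zeta_3<0$, and*

$$(r_0,r_1,r_2)=(-u,1,\theta-1)+O(\sigma).$$

*Moreover, $(x_3,B_3)$ starts a cycle of the same kind. Its parameters $(V',\varepsilon',\rho')$ depend continuously on $(V,\varepsilon,\rho)$ and satisfy, uniformly,*

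$$\begin{aligned}u'&=\theta+O(\sigma),\\ Y'&=1-\theta-K-(1-u)Y/\theta+O(\sigma),\\ \kappa'&=\kappa+\varepsilon\,[\,Y-\theta(1-\theta)+O(\sigma)\,],\\ \beta'&=\beta+\phi^2[\,\theta(Y+\beta(1-w))+O(\sigma)\,],\end{aligned} \tag{9}$$

$$\frac{\delta'}\delta=1-\phi^2[1-w-\theta(1-\theta)+O(\sigma)],\qquad\frac{q'}q=1-\phi^2[\theta(1-w)+O(\sigma)]. \tag{10}$$

**Proof.** We append a fourth step with $w_4=\tilde w$, to be chosen later.

*(a) Leading order.* For $q=0$ we have $\pi_k=g_k$, and $b_k,c_k$ are constant. Equations (6) give

$$\begin{gathered}r_0=h-u,\quad h_1=1,\quad r_1=1-h,\quad h_2=1+\frac{\beta w}{1-h},\\ r_2=h_2-1,\quad h_3=h,\quad r_3=h-h_2,\quad h_4=1.\end{gathered} \tag{11}$$

No $r_k$ vanishes at $V=V^*$, $h=0$. Hence all these quantities are analytic in $(V,h,\tilde w,\varepsilon,q)$ near $(V^*,0,\frac1{1+t},0,0)$. So is $(h_3-h)/q$, because $h_3=h$ when $q=0$.

*(b) The drift of $h$.* Set $h=\varepsilon=0$, so that $b_k$ and $c_k$ are again constant. By (6), $r_k(h_{k+1}-1)$ equals $\beta-q\kappa$ times the coefficient of $z$ in $\pi_k-\pi_{k-1}$. Both $\pi_{-1}$ and $\pi_2$ are multiples of $e$. Thus

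$$r_0(h_1-1)+r_1(h_2-1)+r_2(h_3-1)=0. \tag{12}$$

The case $k=0$ gives $h_1=1-q(\beta-q\kappa)w$. Modulo $O(q^2)$, we obtain from (5) and (11)

$$\begin{gathered}h_1=1+q(1-\theta),\qquad c_0\cdot\pi_0=qu,\\ c_0\cdot\pi_1=1+2q(1-\theta)+q\kappa w,\qquad c_0\cdot\pi_2=h_2+q\theta(\theta-1).\end{gathered}$$

Consequently, modulo $O(q^2)$,

$$r_1=1+q(2-2\theta-u+\kappa w),\qquad r_2=h_2-1+q[(\theta-1)(\theta+2)-\kappa w].$$

Substitution in (12) gives $(\theta-1)h_3=q\theta[3(\theta-1)-\kappa w]+O(q^2)$. Since $\theta-1=\beta w$,

$$\frac{h_3-h}q=\theta K\qquad\text{at }h=\varepsilon=q=0. \tag{13}$$

*(c) The choice of $h$.* The matrices $B_k$ are close to $A$, so their kernels are lines. The kernel of $B_0$ is spanned by $N_0=(\delta qn_1,\,n)$, where $n=z+qn_2e$ and

$$(1-qu)n_1+n_2=-\kappa,\qquad(1+q)n_2-q^2un_1=-\beta .$$

The condition $s_0\perp N_0$ reads $\rho n_1+n\cdot\pi_0=0$. After putting $q=\varepsilon\rho$, its left side is analytic and equals $-h$ at $\rho=0$. The implicit function theorem gives a unique small solution $h(V,\varepsilon,\rho)$, and it is $O(\rho)$.

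*(d) The later kernels.* Step 3 and $B_{k+1}s_{k+1}=-F_{k+1}$ show that

$$N_{k+1}=N_k+\frac{s_k\cdot N_k}{\|s_k\|^2}s_{k+1}$$

lies in $\ker B_{k+1}$. Put $m_k=N_k\cdot(1,\phi\pi_k)/\phi$. By (5),

$$N_{k+1}=N_k+\phi q\,\ell_k(1,\phi\pi_{k+1}),\qquad\ell_k=\frac{m_kr_k}{(1+qr_{k+1})(1+\phi^2\|\pi_k\|^2)}.$$

Since $m_0=0$, for $k=1,2,3$ we have

$$m_k=n\cdot(\pi_k-\pi_0)+q\sum_{i=1}^{k-1}\ell_i\,(1+\phi^2\pi_{i+1}\cdot\pi_k). \tag{14}$$

In particular, $m_1=-Y+O(\sigma)<0$ and $m_2=-\theta+O(\sigma)<0$. Every $N_k$ is close to $(0,z)$, so its third component is positive.

By (11), $\zeta_1>0$, $\zeta_2>0$ and $\zeta_3<0$. Thus $x_1$ is feasible, and $s_0\perp N_0$ makes $s_0$ the least-norm step. For $k=1,2$, the point $x_{k+1}$ lies on the facet, and the admissible steps are $s_k+\lambda N_k$ with $\lambda\ge0$. Here

$$s_k\cdot N_k=-\frac{\zeta_k\phi m_k}{1+qr_k}>0,$$

so $s_k$ again has least norm.

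*(e) The choice of $\tilde w$.* We have

$$\frac{\pi_3-\pi_0}q=\frac{h_3-h}q\,e+r_3(g_3-g_4)-r_0(g_0-g_1).$$

Hence the right side of (14) for $k=3$, divided by $q$, is analytic. By (11) and (13), its value at $h=\varepsilon=q=0$ is

$$-\theta K-\theta(1-\nu\tilde w)+uY-Y+\theta(1-\theta).$$

This vanishes at $V=V^*$, $\tilde w=1/(1+t)$, and its derivative in $\tilde w$ is $\theta\nu\ne0$. The implicit function theorem gives $\tilde w$ such that $s_3\perp\ker B_3$, and

$$1-\nu\tilde w=1-\theta-K-(1-u)Y/\theta+O(\sigma).$$

*(f) Rescaling.* By (7) and (11),

$$c_3=c_0-\phi^2[e+wz+\theta(\theta-1)e+O(\sigma)],\qquad b_3=b_0-\phi^2[\theta(e+wz)+O(\sigma)].$$

Define

$$\delta'=\delta\,(c_3\cdot e),\qquad q'=q\,(b_3\cdot e),\qquad\kappa'=\frac{c_3\cdot z}{q'\,(c_3\cdot e)},\qquad\beta'=\frac{b_3\cdot z}{b_3\cdot e},$$

and put $\phi'=q'/\delta'$, $\rho'=\delta'^2$, $\varepsilon'=\phi'/\delta'$. Multiply $\pi_2$, $h_3$ and $\tilde w$ by $\phi/\phi'=1+O(\phi^2)$, and call the results $u'e$, $h'$ and $w'$.

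Then $(x_3,B_3)$ has the form (4), (8) with the primed parameters, and (9), (10) follow. The point $V'$ is near $V^*$ and $h'$ is small. Since $s_3\perp\ker B_3$, uniqueness in (c) gives $h'=h(V',\varepsilon',\rho')$. □

### 3.3. Infinitely many cycles

The recurrences (9) have three time scales, of orders $1$, $\varepsilon$ and $\phi^2$. We separate them and then follow the Lyapunov–Perron method, solving stable components forward and unstable components backward.

**Lemma 2.** *For all sufficiently small $\varepsilon_0,\rho_0>0$, the map of Lemma 1 has an infinite orbit $(V_j,\varepsilon_j,\rho_j)$ with $\varepsilon_j,\rho_j$ decreasing and $\|V_j-V^*\|=O(\sigma_j)$. The implied constant does not depend on $\varepsilon_0,\rho_0$.*

**Proof.** *First scale.* Fix $\kappa,\beta$ and drop the errors in the first two equations of (9). At $V^*$ the resulting map of $(u,Y)$ has a fixed point, with derivative

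$$\begin{pmatrix}0&\Gamma\\1-t&-2\Gamma\end{pmatrix},\qquad\Gamma=-\frac\beta\nu=\frac{1-t}{1-t+t^2}.$$

The characteristic polynomial $\lambda^2+2\Gamma\lambda-(1-t)\Gamma$ is positive at $1$ and negative at $0$. At $-1$ it equals $(3t-2)/(1-t+t^2)<0$. So the eigenvalues satisfy $0<\mu_1<1$ and $\mu_2<-1$.

The fixed point therefore persists as an analytic function of $(\kappa,\beta)$. Let $v_1,v_2$ be the coordinates, in the eigenbasis, of the deviation of $(u,Y)$ from it. Put $v_3=\kappa-3\beta$ and $v_4=\beta-(t^2-1)$. Then $v$ is an analytic coordinate system centered at $V^*$.

*Second scale.* On $v_1=v_2=0$ we have $u=\theta$ and $Y=\theta(1-\theta-K)$. There the bracket in the equation for $\kappa'$, without its error term, is $-\theta K=(\theta/\beta)v_3$. At $V^*$, $\theta/\beta=-\Lambda_3$ with $\Lambda_3=t/(1-t^2)>0$.

*Third scale.* On the curve $v_1=v_2=v_3=0$ we have $Y=\theta(1-\theta)$, and so

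$$\beta=-\frac{\nu(1-\theta)}{1-\theta+\theta^2},\qquad\theta(Y+\beta(1-w))=\frac{\theta(1-\theta)(\theta^3-t^3)}{1-\theta+\theta^2}.$$

Both functions of $\theta$ have positive derivative at $\theta=t$, and the second vanishes there. On this curve the bracket in the equation for $\beta'$, without its error term, is thus $\Lambda_4v_4+O(v_4^2)$ with $\Lambda_4>0$.

Put $\mu_3=1-\Lambda_3\varepsilon$ and $\mu_4=1+\Lambda_4\phi^2$. Since $\kappa'-\kappa=O(\sigma)$ and $\beta'-\beta=O(\varepsilon\sigma)$, we obtain $v_i'=\mu_iv_i+R_i$, where

$$\begin{aligned}R_1,R_2&=O(\|v\|^2+\sigma),\\ R_3&=\varepsilon\,O(|v_1|+|v_2|+\|v\|^2+\sigma),\\ R_4&=\phi^2\,O(|v_1|+|v_2|+|v_3|+\|v\|^2+\sigma).\end{aligned}$$

The linear terms are triangular. After multiplying $v_3$, and then $v_1,v_2$, by large constants, we have

$$|R_i|\le\big|1-|\mu_i|\big|\,\big(\tfrac14\|v\|_\infty+C\|v\|_\infty^2+C\sigma\big).$$

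Set $L=4C$ and consider only points with $\|v\|_\infty\le L\sigma$. For small $\sigma$,

$$|R_i|\le\tfrac34\big|1-|\mu_i|\big|\,L\sigma. \tag{15}$$

At these points, with $\alpha=t^2/(1+t)$, (10) becomes

$$\begin{aligned}q'/q&=1-\phi^2[\alpha+O(\sigma)],\\ \rho'/\rho&=1-\phi^2[2t\alpha+O(\sigma)],\\ \varepsilon'/\varepsilon&=1-\phi^2[(1-2t)\alpha+O(\sigma)].\end{aligned} \tag{16}$$

Because $0<t<\frac12$, the last two ratios lie in $[\frac12,1)$. Also $1\le\sigma/\sigma'\le1+O(\varepsilon q)$.

*The fixed point.* Write $y=v/(L\sigma)\in[-1,1]^4$. Then

$$y_i'=\tilde\mu_iy_i+\tilde R_i,\qquad\tilde\mu_i=\mu_i\sigma/\sigma',\qquad\tilde R_i=R_i/(L\sigma').$$

For $i=1,3$, the gap $1-|\mu_i|$ is at least a constant times $\varepsilon$. Hence (15) gives

$$|\tilde\mu_i|+|\tilde R_i|\le1\quad(i=1,3),\qquad1+|\tilde R_i|\le|\tilde\mu_i|\quad(i=2,4). \tag{17}$$

Let $\mathcal X$ be the set of sequences $(S_j)_{j\ge0}$ with

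$$S_j=(y_j,\varepsilon_j,\rho_j)\in[-1,1]^4\times[2^{-j}\varepsilon_0,\varepsilon_0]\times[2^{-j}\rho_0,\rho_0].$$

From a sequence in $\mathcal X$, form a new one as follows.

- Its components $y_1,y_3,\varepsilon,\rho$ at time $0$ are $0,0,\varepsilon_0,\rho_0$. At time $j+1$ they are $y_1',y_3',\varepsilon',\rho'$ evaluated at $S_j$.
- For $i=2,4$, its component $y_i$ at time $j$ is $(y_{j+1,i}-\tilde R_i(S_j))/\tilde\mu_i(S_j)$.

By (16) and (17), this defines a continuous self-map of $\mathcal X$. A fixed point, which exists by Tychonoff's theorem, is the required orbit. □

**Proof of Theorem 1.** Take the orbit of Lemma 2 and $\zeta_0=-1$. By Lemma 1 it defines an infinite run, with $\|E_0\|_F=O(\sqrt{\rho_0})$. Since $\phi^2=\varepsilon q$, (16) gives

$$\phi_{j+1}^{-2}-\phi_j^{-2}=2(1-t)\alpha+O(\sigma_j).$$

First, this implies $\phi_j^2\asymp1/(j+1)$. Then (16) gives $\sigma_j=O(j^{-\chi})$ for some $\chi\in(0,1)$. Inserting this in the last display yields

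$$\phi_j^2=\frac{1+O(j^{-\chi})}{2(1-t)\alpha j},\qquad\log\frac{q_{j+1}}{q_j}=-\frac1{2(1-t)j}+O(j^{-1-\chi}).$$

Hence $q_j\asymp(j+1)^{-p}$ with $p=1/(2-2t)$. By (4) and Lemma 1, the three ratios $Q_k$ of cycle $j$ are asymptotic to $tq_j$, $q_j$ and $(1-t)q_j$. Finally, $\zeta_k\to0$ and $\delta_j\to0$, so $x_k\to0$ and $B_k\to A$. □

### 3.4. Consequence for BCDF-QNB

Finite differences are exact for affine maps. A perturbation near $x_0$ makes them produce the matrix that we need.

**Corollary 1.** *Let $\frac12<p<1$ and $\Omega=[-2,2]^2\times[0,2]$. There are $x_0\in\Omega$ and a $C^\infty$ map $\tilde F:\mathbb R^3\to\mathbb R^2$, arbitrarily $C^2$-close to a regular affine map, with the following property. Run BCDF-QNB from $x_0$ with least-norm directions, zero stopping tolerance, $\Delta\ge2$, a difference step at most $\frac14$, and any $M$, $\gamma$, $\{\eta_k\}$. Then every iteration takes the unit step from Step 3.1, no restart occurs, and $Q_k\asymp(k+1)^{-p}$.*

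**Proof.** Take $t=1-1/(2p)$ and the run above with $\zeta_0=-1$. For small $\sigma_0$ it lies in $\Omega$, and $\|x_k-x_0\|>\frac12$ for $k\ge1$. Let $\varphi$ be smooth, equal to $1$ on the ball of radius $\frac14$, and supported in the ball of radius $\frac12$. Define

$$\tilde F(x)=2Ax+2\varphi(x-x_0)E_0(x-x_0).$$

Finite differences at $x_0$ return $2B_0$, and $\tilde F(x_k)=2Ax_k$ for all $k$. By (4) and (5),

$$f(x_k)\ge2\zeta_k^2,\qquad f(x_{k+1})\le\tfrac12\zeta_k^2,\qquad\|s_k\|^2\le\tfrac32\zeta_k^2 .$$

So $\|s_k\|\le\Delta$ and (2) holds. By induction, BCDF-QNB generates the points $x_k$ and the matrices $2B_k$. □

**Remark 1.** These runs have $\|F_k\|=k^{-pk}e^{O(k)}$. They need $(1/p+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations to reach $\|F_k\|\le\epsilon$. Proposition 1 gives the same expression as an upper bound, with $2$ in place of $1/p$. Thus the constant $2$ cannot be lowered over regular affine systems with $m=2$, $n=3$.

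## 4. A system that is not regular

The next system has a full-rank Jacobian, and $\|F(x)\|$ equals the distance from $x$ to the solution set. Newton's method solves it in one step. The symbols of Section 3 are not used here.

**Theorem 2.** *Let $F(x)=(x^1,x^2)$, $A=[I,0]$ and $\Omega=[0,1]^2\times[-1,1]$. Every neighborhood of $(0,A)$ in $\Omega\times\mathbb R^{2\times3}$ contains:*

*(i) a nonempty relatively open set of data for which Algorithm 1 is infinite, converges to a solution, and has $\inf_kQ_k>0$;*

*(ii) data for which $\|x_k\|\asymp1/(k+1)$ and $Q_k$ tends to a limit in $(0,1)$.*

*In both cases $\|(B_k-A)s_k\|/\|s_k\|\to0$.*

**Proof.** Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$. We seek runs with $F_k=\varrho_ke_i$ and $F_{k-1}=\varrho_{k-1}e_j$, where $\{i,j\}=\{1,2\}$ and $\varrho_k>0$. Let $\xi_k>0$ be the third component of $s_k$. By the secant equation,

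$$B_k=\big[\,C_k,\ (I-C_k)(F_k-F_{k-1})/\xi_{k-1}\,\big].$$

We choose $B_0$ in this form too. Put

$$P=C_k^{-1}-I,\qquad\lambda_k=\varrho_k/\varrho_{k-1},\qquad\omega_k=\varrho_{k-1}/\xi_{k-1}.$$

The solution of $B_ks=-F_k$ with third component $t\xi_{k-1}$ has residual $F(x_k+s)=-P(F_k+t(F_k-F_{k-1}))$. Assume that $P$ has positive entries, that $\det P>0$, and that $D=P_{ij}-P_{ii}\lambda_k>0$. Component $i$ of this residual is nonnegative exactly when $t\ge t_k$, where

$$t_k=\frac{P_{ii}\lambda_k}D.$$

Taking $t=t_k$ gives $F_{k+1}=\varrho_{k+1}e_j$, with

$$\lambda_{k+1}=\frac{\det P}D,\qquad\omega_{k+1}=\frac D{P_{ii}}\,\omega_k,\qquad C_{k+1}-C_k=\frac{F_{k+1}(F_{k+1}-F_k)^T}{\|s_k\|^2}. \tag{18}$$

The derivative of $\frac12\|s\|^2$ at $t=t_k$ is $\xi_{k-1}^2(t_k+O(\omega_k^2))$. If $t_k$ is bounded away from zero and $\omega_k$ is small, this is positive, and the step has least norm.

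Fix a small $b\in(0,\frac14)$ and $\chi\in\{\frac3{16},\frac14\}$. Define $C^*$ by

$$(C^*)^{-1}=I+\frac{\chi b^2}{1-b^2}\begin{pmatrix}1&b\\b&1\end{pmatrix},$$

and write $\lambda_k=b\ell_k$. If $\ell_k\in[\frac18,\frac12]$ and $C_k$ is near $C^*$, the assumptions on $P$ hold and

$$\begin{gathered}\ell_{k+1}=\frac\chi{1-\ell_k}+O(\|C_k-C^*\|),\qquad t_k=\frac{\ell_k}{1-\ell_k}+O(\|C_k-C^*\|),\\ 0\le\omega_{k+1}\le\tfrac12\omega_k,\qquad\|C_{k+1}-C_k\|=O(\omega_k^2).\end{gathered} \tag{19}$$

The constants may depend on $b$. Taking $b$ small makes $B_0$ close to $A$. The recurrences are scale invariant, so a small $\xi_{-1}$ keeps the runs below in $\Omega$ and near $0$.

(i) Let $\chi=\frac3{16}$. The map $\ell\mapsto\chi/(1-\ell)$ sends $[\frac18,\frac13]$ into its interior. Suppose that $\ell_0$ lies in that interior, $C_0$ is near $C^*$, and $\omega_0$ is small. By (19) and induction, $\ell_k\in[\frac18,\frac13]$ and $t_k\le\frac23$ for all $k$. The iterates therefore converge, and $Q_k=\lambda_{k+1}\in[b/8,b/3]$.

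The inequalities that determine each step are strict. From arbitrary nearby data, the first two steps thus end on the same facets and depend continuously on the data. After these steps the run again has the above form, with nearby parameters. This proves openness.

(ii) Let $\chi=\frac14$ and $X_k=1/(1-2\ell_k)$. For small $\epsilon>0$, consider all sequences $(C_k,X_k,\omega_k)$ with

$$\|C_k-C^*\|\le\epsilon2^{-k},\qquad|X_k-k-3|\le1,\qquad0\le\omega_k\le\epsilon2^{-k}.$$

Evaluate the recurrences (18) at the $k$th term. By (19), they prescribe the increments

$$\delta X_k=1+O(\epsilon(k+5)^22^{-k}),\qquad\delta C_k=O(\epsilon^24^{-k}).$$

Form a new sequence with

$$\hat C_k=C^*-\sum_{l\ge k}\delta C_l,\qquad\hat X_k=3+\sum_{l<k}\delta X_l,\qquad\hat\omega_0=\epsilon,\qquad\hat\omega_{k+1}=\frac D{P_{ii}}\omega_k .$$

For small $\epsilon$ this is a continuous self-map of the stated set. Its fixed point is a run of Algorithm 1, and

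$$t_k=\frac{X_k-1}{X_k+1}+O(2^{-k})=1-\frac2k+O(k^{-2}).$$

Hence $\xi_k\asymp(k+1)^{-2}$, while $Q_k\to b/2$. Choosing $x_0^3=-\sum_k\xi_k$ gives $\|x_k\|\asymp1/(k+1)$.

In both cases, $\|E_ks_k\|/\|s_k\|\le\lambda_{k+1}\omega_{k+1}\to0$. □

**Remark 2.** In the run of (ii), $f(x_k)$ decreases and $\|s_k\|^2=O((k+1)^{-4})$. If $\inf_k(k+1)^4\eta_k>0$, a sufficiently scaled-down copy of the run satisfies (2) at every iteration.

## 5. Conclusions

With least-norm directions, the convergence theory of BCDF-QNB cannot be supplemented by any R-order greater than one. On regular affine systems, one bound is enough to remove Gay's finite termination. The exponent $\frac12$ in the estimate $(C/\sqrt k)^k$ is then optimal already for two equations in three unknowns, the smallest possible case. Without regularity, full rank, an error bound and the Dennis–Moré condition do not ensure even linear convergence of the iterates.

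Theorem 1 holds for an open set of systems, but its initial data are specially chosen. We do not know whether a regular affine system can have an open set of nonterminating runs.
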